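\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RSS}{\operatorname{RSS}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Crit}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\title{Sharp Minimax Risk and the Price of Sequential Testing in Sparse Gaussian-Design Regression at the Critical Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the independent Gaussian sequence model, the Gavrilov--Benjamini--Sarkar (GBS) step-down procedure attains the sharp minimax risk, so testing hypotheses one at a time costs nothing. We determine the cost in a model where every rejection changes the remaining statistics: regression on $n$ independent Gaussian covariates with $N$ observations and $s$ signals. We assume $s\to\infty$, $n/s\to\infty$ and $\sqrt2\,s\log^{3/2}(n/s)/N\to\lambda<\infty$. We consider beta-min classes at the detection boundary, and heterogeneous classes whose lower bounds are $O(\sqrt{\log(n/s)})$ and have a nontrivial limiting profile. Apart from ties, the minimax risk under Hamming or $\mathrm{FDP}+\mathrm{FNP}$ loss converges to the global maximizer of an explicit potential. Forward selection with GBS critical values, at a suitably vanishing level, attains the largest local maximizer instead. No procedure that ranks and examines $s\exp\{o(\sqrt{\log(n/s)})\}$ variables in sequence does better, whatever its scores and stopping rule. We also find the minimax risk for every larger budget $s\exp\{\kappa\sqrt{2\log(n/s)}\}$. It follows that GBS forward selection is sharply minimax under $\mathrm{FDP}+\mathrm{FNP}$ loss for all these classes if and only if $\lambda\le\sqrt{2\pi}$, that is, $N\ge(1+o(1))\,s\log^{3/2}(n/s)/\sqrt\pi$.
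\end{abstract}

\section{Introduction}

Consider the linear model $Y=A\theta+Z$ with $N$ observations and $n$ covariates, and the simultaneous tests
\[
H_{0j}:\theta_j=0\qquad\text{versus}\qquad H_{1j}:\theta_j\ne0,\qquad j=1,\ldots,n,
\]
when only $s$ coefficients are nonzero. If the columns of $A$ are orthonormal, this is the sparse Gaussian sequence model. For that model, \citet{ACR2024} showed that the minimax risk over signals of magnitude at least $\sqrt{2\log(n/s)}+b$ tends to $\bar\Phi(b)$, under both normalized Hamming loss and $\mathrm{FDP}+\mathrm{FNP}$ loss. They also obtained the benchmark for heterogeneous magnitudes.

A step-down procedure stops at its first failed comparison, and might therefore miss signals that a global rule would find. \citet{Ghosh2026} proved that this does not happen, to first order, for the procedure of \citet{GBS2009} in the sequence model. His discussion asks what becomes of the benchmark, and of its attainability, when the statistics are residuals that evolve after each rejection. Such procedures include the maximum residual down method of \citet{CSX2009} and its GBS calibration by \citet{GC2026}. In regression, the corresponding method is the forward selection procedure of \citet{BG2009}, which uses the GBS constants as $p$-values to enter and was supported by an empirical minimax study.

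We answer this question for independent Gaussian designs. Signals that have not been found remain in the residual and inflate its variance. If a fraction $u$ of the signals is missed, the effective detection boundary rises by about $\lambda u$, where
\[
\lambda=\lim\frac{\sqrt2\,s\log^{3/2}(n/s)}{N}.
\]
This suggests the equation $u=\bar\Phi(b-\lambda u)$ for the missed fraction. When $\lambda>\sqrt{2\pi}$ the equation can have three solutions. We show that the minimax risk is the solution that maximizes a potential, while step-down testing is held at the largest solution. The difference can be large. For $\lambda=4$ and $b=2.2$, the minimax risk tends to about $0.016$ and the maximal risk of GBS forward selection tends to about $0.94$.

Several lines of earlier work are close to this picture. When $s$, $n$ and $N$ are proportional, the Bayes estimation error is given by the global optimizer of a replica potential \citep{RP2016,BDMK2016}, and message passing is optimal among first-order methods with a fixed number of iterations \citep{CMW2020}. For binary signals with $s\le n^{1/2-\delta}$ and a large signal-to-noise ratio, \citet{RXZ2019} proved that recovery is all-or-nothing; \citet{GZ2022} found geometric barriers to local search in the high signal-to-noise setting. \citet{NT2020} studied the order of the sample size needed for selection over beta-min classes. On the algorithmic side, \citet{JB2014} tracked a successive decoder for sparse superposition codes by a recursion of the same type as the equation above. \citet{FR2012} analyzed exact recovery by orthogonal matching pursuit, \citet{Su2018} located the first false selection on the forward path, and \citet{KW2022} computed Hamming exponents of forward selection for block designs. None of these works gives the limiting minimax testing risk, or the risk of the best sequential procedure, when $N$ is of order $s\log^{3/2}(n/s)$.

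The contributions are as follows. They assume $s\to\infty$, $n/s\to\infty$ and $\lambda<\infty$, and cover beta-min classes and the heterogeneous classes of Assumption~\ref{ass:signal}. The upper and lower bounds match except at ties in the variational formulas (Remark~\ref{rem:ties}). First, we determine the sharp minimax risk over all procedures. Second, we determine it over all sequential procedures that examine a given number of variables, with arbitrary scores and unlimited computation. This identifies how many variables must be examined to escape the largest solution. Third, we prove that GBS forward selection, at a level satisfying Assumption~\ref{ass:alpha}, is sharply minimax among procedures that examine $s\exp\{o(\sqrt{\log(n/s)})\}$ variables. Under $\mathrm{FDP}+\mathrm{FNP}$ loss it is sharply minimax among all procedures, for every such class, exactly when $\lambda\le\sqrt{2\pi}$.

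The main new tool is Lemma~\ref{lem:information}. It bounds the posterior distribution, at every stage of an arbitrary sequential procedure, by a penalized least squares criterion on subsets of the true support. Its proof adapts the planting argument of \citet{AC2008}, which was applied to inference by \citet{MNSSZ2023}, to partially observed designs. The false-positive bound for forward selection uses the Brownian representation of \citet{FR2012}. As in \citet{Ghosh2026}, the earliest ranks are treated separately.

Section~\ref{sec:framework} introduces the model, the procedures and the benchmarks. Section~\ref{sec:main} states and proves the main results, and Section~\ref{sec:discussion} discusses their scope. The Appendix contains the technical lemmas.

\subsection*{Notation}
The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. We write $x\vee y=\max\{x,y\}$, and $\|\cdot\|$ for the Euclidean or operator norm. The constants $c,C>0$ may change from line to line. Constants, $o(\cdot)$ terms and statements that hold \emph{with high probability} (with probability tending to one) are uniform over the parameter class.

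\section{Sparse Regression Model, Minimax Framework, and Sequential Procedures}
\label{sec:framework}

\subsection{Model and Parameter Classes}

We observe $(Y,A)$, where
\[
Y=A\theta+Z,\qquad Z\sim\mathcal N(0,I_N),
\]
and the columns $A_1,\ldots,A_n$ are independent of each other and of $Z$, with law $\gamma=\mathcal N(0,I_N/N)$. The support $S$ of $\theta$ has $s=s_n$ elements. Put
\[
t=\sqrt{2\log(n/s)},\qquad \lambda_n=\frac{st^3}{2N},\qquad \rho=\frac{st^2}{N}=\frac{2\lambda_n}{t}.
\]

\begin{assumption}[Sparsity and sample size]\label{ass:sparse}
$s\to\infty$, $n/s\to\infty$, and $\lambda_n\to\lambda\in[0,\infty)$.
\end{assumption}

For positive $a=(a_1,\ldots,a_s)$, let $\Theta(a,s)$ be the set of vectors with exactly $s$ nonzero entries $\theta_{i_1},\ldots,\theta_{i_s}$, labeled so that $|\theta_{i_j}|\ge a_j$. The beta-min class $\Theta_b$ is the case $a_j=t+b$ with $b\in\mathbb R$ fixed.

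\begin{assumption}[Signal strengths]\label{ass:signal}
$\max_ja_j=O(t)$, the limit
\[
\Lambda(x)=\lim_{n\to\infty}\frac1s\sum_{j=1}^s\bar\Phi(a_j-t-x)
\]
exists for every $x\in\mathbb R$, and $\Lambda(0)<1$.
\end{assumption}

Only the lower bounds $a_j$ are restricted; the coefficients may be arbitrarily large. The number $\Lambda(0)$ is the sequence-model benchmark of \citet{ACR2024}. For $\Theta_b$ we have $\Lambda(x)=\Phi(x-b)$. In general, compactness gives $\Lambda(x)=\int\Phi(x-b)\,\mu(db)$ for a probability measure $\mu$ on $[-\infty,\infty]$. Thus $\Lambda$ is Lipschitz, is either constant or strictly increasing, and is everywhere below one. Moreover, $\Lambda(0)<1$ implies that at least $cs$ of the $a_j$ exceed $t-C$ for large $n$.

For a rejection set $\widehat S$, the normalized Hamming loss and the $\mathrm{FDP}+\mathrm{FNP}$ loss are
\[
\mathcal L_H=\frac{|\widehat S\setminus S|+|S\setminus\widehat S|}{s},\qquad
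\mathcal L_C=\frac{|\widehat S\setminus S|}{1\vee|\widehat S|}+\frac{|S\setminus\widehat S|}{s}.
\]
For either loss, $\mathcal R(\Theta)=\inf_{\widehat S}\sup_{\theta\in\Theta}\E_\theta\mathcal L$ is the minimax risk over all procedures. The expectation is over both $A$ and $Z$.

\subsection{GBS Forward Selection and General Sequential Procedures}

For a set $M$ of variables, let $\Pi_M$ be the projection onto the orthogonal complement of their columns. Define the residual, its sum of squares, and the partial correlation of $j\notin M$ by
\[
e_M=\Pi_MY,\qquad \RSS(M)=\|e_M\|^2,\qquad r_j(M)=\frac{A_j^\top e_M}{\|\Pi_MA_j\|\,\|e_M\|}.
\]
\emph{GBS forward selection} starts from $M=\emptyset$. At step $k\le\min\{n,N-1\}$ it finds the variable with the largest $|r_j(M)|$ and computes the two-sided Student $p$-value for adding it, with $N-k$ degrees of freedom. The variable is added if this $p$-value is at most
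\[
c_k=\frac{k\alpha_n}{n+1-k(1-\alpha_n)}.
\]
Otherwise the procedure stops. The final $M$ is rejected. This is the procedure of \citet{BG2009}, with the variance estimated from the current fit so that $N<n$ is allowed.

\begin{assumption}[Nominal level]\label{ass:alpha}
$\alpha_nt^4\to0$ and $\log(1/\alpha_n)=o(t)$.
\end{assumption}

For example, $\alpha_n=(\log n)^{-3}$ is allowed whenever $\log(n/s)/(\log\log n)^2\to\infty$. With this choice the procedure uses no knowledge of $s$, $a$ or the noise variance.

We compare GBS with every procedure that reaches its variables by ranking them.

\begin{definition}\label{def:seq}
A \emph{sequential procedure with budget $K$} opens $K$ columns one at a time. Before step $k$ it knows the history $h_{k-1}=(Y,j_1,A_{j_1},\ldots,j_{k-1},A_{j_{k-1}})$. It chooses a jointly measurable score $f_k(\,\cdot\,;h_{k-1}):\mathbb R^N\to\mathbb R$ whose law under $\gamma$ has no atoms, and opens the unopened column $A_{j_k}$ with the largest score. Write $O_k=\{j_1,\ldots,j_k\}$. The procedure rejects a subset of $O_K$ determined by $h_K$.
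\end{definition}

Forward selection with any critical values is of this form. So are orthogonal matching pursuit, forward--backward selection, and iterated correlation screening followed by any analysis of the screened variables, provided that at most $K$ variables are ever examined. For $N\ge n$, the maximum residual down method applied to the least squares estimator orders the hypotheses exactly as forward selection does.

Let $\mathcal R_K(\Theta)$ be the minimax risk over sequential procedures with budget $K$. We consider budgets $K=K_n$ with
\begin{equation}\label{eq:budget}
K\ge2s,\qquad \frac{\log(K/s)}{t}\to\kappa\in[0,\infty).
\end{equation}
If $\lambda>0$, the budget $K=N$ still has $\kappa=0$.

\subsection{The Benchmarks}

For $y\in\mathbb R$ define the potential
\[
\Psi_y(u)=\int_0^u\{\Lambda(\lambda w\vee y)-w\}\,dw,\qquad u\ge0,
\]
and let $m^-(y)\le m^+(y)$ be its smallest and largest maximizers. These describe the best missed fraction when signals observed below $t+y$ are unavailable. Every maximizer $m$ satisfies
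\begin{equation}\label{eq:fixed}
m=\Lambda(\lambda m\vee y)<1.
\end{equation}
For $y<y'$, the difference $\Psi_{y'}-\Psi_y$ is nondecreasing in $u$, so $m^\pm$ are nondecreasing. By continuity of the potential, $m^+$ is upper semicontinuous. With $\sup\emptyset=0$, set
\begin{align*}
u_\kappa^+&=\max\{u\in[0,1]:m^+(\lambda u-\kappa)\ge u\},\\
u_\kappa^-&=\sup\{u\in[0,1]:m^-(\lambda u-\kappa)>u\}.
\end{align*}
Both are nonincreasing in $\kappa$. Since $\Psi_y=\Psi_0$ for $y\le0$, for all $\kappa\ge\lambda$ they equal
\[
u_\infty^\pm:=m^\pm(0),
\]
the extreme global maximizers of $\int_0^u\{\Lambda(\lambda w)-w\}\,dw$. At the other end,
\begin{equation}\label{eq:u0}
u_0^+=\max\{u\ge0:\Lambda(\lambda u)=u\},\qquad u_0^-=\sup\{u\ge0:\Lambda(\lambda u)>u\}.
\end{equation}
Indeed, $m^-(\lambda u)\ge\Lambda(\lambda u)$ by \eqref{eq:fixed}, which gives ``$\ge$'' in both formulas. Conversely, a maximizer $m\ge u$ of $\Psi_{\lambda u}$ satisfies $m=\Lambda(\lambda m)$. If the smallest maximizer exceeds $u$, then $\Lambda(\lambda w)>w$ for some $w>u$.

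\begin{remark}[Ties]\label{rem:ties}
Fix $\lambda$ and $\kappa\in[0,\infty]$, and consider the shifted profiles $\Lambda(\,\cdot\,-x)$. Then $u_\kappa^-=u_\kappa^+$ for all but countably many $x$. This is clear if $\Lambda$ is constant. Otherwise, for $x<x'$, the difference of the two potentials is strictly increasing in $u$. Together with \eqref{eq:fixed}, this shows that $m^-(y)$ at $x$ exceeds $m^+(y)$ at $x'$ for every $y$. The open intervals $(u_\kappa^-,u_\kappa^+)$ for different shifts are therefore disjoint.
\end{remark}

\section{Sharp Minimax Risk and the Price of Sequential Testing}
\label{sec:main}

\subsection{The Beta-Min Framework}

For $\Theta_b$ the benchmarks are explicit. Let $z_-\le z_+$ be the smallest and largest roots of
\begin{equation}\label{eq:root}
\lambda\Phi(z)-z=b,
\end{equation}
and put $g(z)=\frac\lambda2\Phi(z)^2+\phi(z)-b\Phi(z)$. For $\lambda>\sqrt{2\pi}$ define
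\[
z_\lambda=\sqrt{2\log(\lambda/\sqrt{2\pi})},\qquad b_\lambda=\lambda\Phi(z_\lambda)-z_\lambda>\lambda/2.
\]

\begin{theorem}[Sharp risks over beta-min classes]\label{thm:betamin}
Let Assumption~\ref{ass:sparse} and \eqref{eq:budget} hold, and use either loss.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\lambda\le\sqrt{2\pi}$, or that $\lambda>\sqrt{2\pi}$ and $b\notin[\lambda/2,b_\lambda]$. Then $\mathcal R(\Theta_b)$ and $\mathcal R_K(\Theta_b)$ both tend to $\Phi(z_+)$.
\item Suppose that $\lambda>\sqrt{2\pi}$ and $\lambda/2<b<b_\lambda$. Then $z_-<0<z_+$, and there is a unique $z_c\in(z_-,z_+)$ with $g(z_c)=g(z_+)$. Moreover,
\[
\mathcal R(\Theta_b)\to\Phi(z_-),\qquad
\mathcal R_K(\Theta_b)\to
\begin{cases}
\Phi(z_+),&\kappa<z_+-z_c,\\
\Phi(z_-),&\kappa>z_+-z_c.
\end{cases}
\]
\end{enumerate}
In both cases, under Assumption~\ref{ass:alpha}, the maximal $\mathcal L_C$ risk of GBS forward selection over $\Theta_b$ tends to $\Phi(z_+)$.
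\end{theorem}

At $\lambda=0$ the limit is $\bar\Phi(b)$, as in the sequence model. For $\lambda>0$ every root of \eqref{eq:root} exceeds $-b$, so the risk is strictly larger. In case (ii), no choice of scores or critical values repairs a sequential procedure until it examines $s\exp\{(z_+-z_c+o(1))t\}$ variables. This is far more than the number of observations. We deduce the theorem from Theorems~\ref{thm:gbs} and~\ref{thm:minimax} below.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:betamin}}]
The solutions of $u=\Lambda(\lambda u)$ are the values $\Phi(z)$ at the roots of \eqref{eq:root}. Hence $u_0^+=\Phi(z_+)$. If the root is unique, then $u_\infty^-=u_0^+$ and all the benchmarks coincide. This is so when $\lambda\le\sqrt{2\pi}$, because $\lambda\Phi(z)-z$ is then strictly decreasing.

Let $\lambda>\sqrt{2\pi}$. Then $\lambda\Phi(z)-z$ increases on $[-z_\lambda,z_\lambda]$, decreases elsewhere, and equals $\lambda/2$ at zero. In particular the root is unique for $b>b_\lambda$. Consider the function
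\[
(v,z)\mapsto-\tfrac\lambda2v^2+(\lambda v-b)\Phi(z)+\phi(z),\qquad v\ge0,\quad z\ge y-b.
\]
Its maximum over $v$ is $g(z)$, attained at $v=\Phi(z)$. Its maximum over $z$ is attained at $z=(\lambda v\vee y)-b$ and equals $\lambda\Psi_y(v)$ plus a constant. So the maximizers of $\Psi_y$ are the values $\Phi(z)$ at the maximizers of $g$ on $[y-b,\infty)$. Also,
\[
g'(z)=\{\lambda\Phi(z)-z-b\}\phi(z),\qquad g(z)-g(-z)=(\lambda/2-b)\{2\Phi(z)-1\}.
\]
If $b<\lambda/2$, every global maximizer of $g$ is a nonnegative root, and $z_+$ is the only such root. Thus $u_\infty^-=u_0^+$, which completes (i).

In case (ii) there are three roots, and $z_-$ is the only nonpositive one. It is the unique global maximizer of $g$, so $u_\infty^\pm=\Phi(z_-)$. Between $z_-$ and $z_+$ the function $g$ first decreases and then increases, which gives the point $z_c$.

If $\kappa<z_+-z_c$ and $u$ is slightly below $\Phi(z_+)$, then $\lambda u-\kappa-b\in(z_c,z_+)$. Hence $m^-(\lambda u-\kappa)=\Phi(z_+)>u$, and $u_\kappa^\pm=\Phi(z_+)$. If $\kappa>z_+-z_c$, take $u=u_\kappa^+\le\Phi(z_+)$. Then $\lambda u-\kappa-b<z_c$, so $m=m^+(\lambda u-\kappa)<\Phi(z_c)$. Since $m\ge u$, \eqref{eq:fixed} gives $m=\Lambda(\lambda m)$, and therefore $m=\Phi(z_-)$. Thus $u_\kappa^\pm=\Phi(z_-)$.
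\end{proof}

\subsection{Heterogeneous Signal-Strength Classes}

The proofs use the following quantities. For $j\in S$ and $U\subseteq S$, put
\[
X_j=\theta_j+A_j^\top Z,\qquad v_U=\frac{\|X_U\|^2}{st^2}.
\]
Thus $X_j$ is the sequence-model observation of signal $j$, and $v_U$ is the normalized energy of a set of missed signals. A set $M$ is \emph{admissible} if $|M\setminus S|\le st^{-2/3}$. Finally, define the criterion
\[
\Crit(M)=N\log\RSS(M)+t^2|M|.
\]

\begin{theorem}[Risk of GBS forward selection]\label{thm:gbs}
Let Assumptions~\ref{ass:sparse}--\ref{ass:alpha} hold. With high probability, GBS forward selection makes at most $st^{-2/3}$ false rejections and misses at most $(u_0^++o(1))s$ signals. Its maximal risk satisfies
\[
u_0^--o(1)\le\sup_{\theta\in\Theta(a,s)}\E_\theta\mathcal L_C\le u_0^++o(1).
\]
The same bounds hold for $\mathcal L_H$ if the procedure is halted after at most $2s$ steps.
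\end{theorem}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:gbs}}]
By Lemmas~\ref{lem:false} and~\ref{lem:initial}, with high probability the procedure stops at an admissible $M$, at a step $k$ with $st^{-4}<k\le2s$. By \eqref{eq:stop} and Assumption~\ref{ass:alpha}, we then have $\sqrt N|r_j(M)|\le t+o(1)$ for all $j\notin M$.

Put $U=S\setminus M$, $u=|U|/s$, $\hat\sigma^2=\RSS(M)/N$ and $\xi=A_U^\top e_M$. On the event of Lemma~\ref{lem:design}, $|\xi_j|\le(t+o(1))\hat\sigma$ for $j\in U$. By \eqref{eq:rss},
\[
\hat\sigma^2\le1+o(1/t)+(1+o(1))u\rho\hat\sigma^2.
\]
Since $t\rho/2\to\lambda$, this gives $t\hat\sigma\le t+\lambda u+o(1)$. Hence $|\xi_j|\le t+\lambda u+o(1)$ for every $j\in U$. By \eqref{eq:score}, $\|\xi-X_U\|=o(\sqrt s)$. It follows that
\begin{equation}\label{eq:start}
v_U\le1+o(1),
\end{equation}
and that all but $o(s)$ members of $U$ have $|X_j|\le t+\lambda u+o(1)$. Lemma~\ref{lem:design}(c) yields $u\le\Lambda(\lambda u)+o(1)$. By \eqref{eq:u0} and compactness, $u\le u_0^++o(1)$.

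As $u_0^+<1$, at least $cs$ signals are rejected, so the false discovery proportion is $o(1)$. The loss $\mathcal L_C$ is bounded, and so is $\mathcal L_H$ for the halted procedure. This proves the upper bounds.

The halted procedure is sequential with budget $2s$, and it agrees with the original one with high probability. The lower bounds therefore follow from the lower bound in Theorem~\ref{thm:minimax}, whose proof does not use the present theorem.
\end{proof}

The next theorem is the main result.

\begin{theorem}[Sharp minimax risks]\label{thm:minimax}
Let Assumptions~\ref{ass:sparse}--\ref{ass:signal} and \eqref{eq:budget} hold. For either loss,
\begin{align}
u_\kappa^--o(1)&\le\mathcal R_K(\Theta(a,s))\le u_\kappa^++o(1),\label{eq:seqrisk}\\
u_\infty^--o(1)&\le\mathcal R(\Theta(a,s))\le u_\infty^++o(1).\label{eq:allrisk}
\end{align}
\end{theorem}

The definition of $u_\kappa^\pm$ can now be read as an iteration. A procedure that misses a fraction $u$ faces the boundary $t+\lambda u$. Its budget lets it open the signals lying up to $\kappa$ below that boundary. The best choice among these misses a fraction $m^\pm(\lambda u-\kappa)$, and progress ends when this fraction equals $u$.

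\begin{proof}[{\bf Proof of Theorem~\ref{thm:minimax}}]
\emph{Lower bounds.} Let $\theta$ be a uniformly random permutation of the vector $\theta^\circ\in\Theta(a,s)$ defined in \eqref{eq:theta0}, and take any sequence of procedures. If $|\widehat S|>st$, both losses are at least $1-1/t$. It therefore suffices to bound the missed fraction from below on the event $|\widehat S|\le st$.

Let $P=S\cap O_K$ for a sequential procedure, and $P=S$ for an unrestricted one. Apply Lemma~\ref{lem:information} with $K'=st$ to the list that equals $\widehat S$ on this event and is empty otherwise. With high probability, on this event there is a set $T$ with
\begin{equation}\label{eq:cover}
S\cap\widehat S\subseteq T\subseteq P,\qquad \Crit(T)\le\min_{T'\subseteq P}\Crit(T')+o(st).
\end{equation}

Suppose first that $\lambda=0$, so that all the benchmarks equal $\Lambda(0)$. For any $\eta>0$, \eqref{eq:cover} and \eqref{eq:remove} show that $T$ has only $o(s)$ elements with $|X_j|\le t-\eta$. The missed fraction is then at least $\Lambda(-\eta)-o(1)$, as required.

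Now let $\lambda>0$. Lemma~\ref{lem:landscape}(b) with $y=0$, applied to \eqref{eq:cover}, gives the lower bound in \eqref{eq:allrisk}. For \eqref{eq:seqrisk}, fix $w\in[0,1]$ such that $m^-(y)>w$, where $y=\lambda w-\kappa$. Put $\eta=(m^-(y)-w)/2$, take $\delta$ from Lemma~\ref{lem:landscape}, and let $d=\lceil\delta s/(2\kappa+2)\rceil$. We claim that, with high probability, the procedure opens fewer than $d$ signals with $|X_j|\le t+y$.

Otherwise there is a step $k$ at which $D=\{j\in S\cap O_k:|X_j|\le t+y\}$ has exactly $d$ elements. Lemma~\ref{lem:information}, with the lists $O_k$ and $K'=K$, provides $T$ with $D\subseteq T\subseteq S\cap O_k$ and
\begin{equation}\label{eq:barrier}
\Crit(T)\le\min_{T'\subseteq S\cap O_k}\Crit(T')+2\kappa td+o(st).
\end{equation}
For large $n$ the excess is at most $\delta st$, and $d\le\delta s$. Lemma~\ref{lem:landscape}(b) gives $v_{S\setminus T}\ge w+\eta$. By \eqref{eq:remove},
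\[
\Crit(T\setminus D)\le\Crit(T)-2(\kappa+\lambda\eta)td+o(st),
\]
which contradicts \eqref{eq:barrier}. This proves the claim.

Thus $P=S\cap O_K$ satisfies the hypothesis of Lemma~\ref{lem:landscape}(b), and the set $T$ in \eqref{eq:cover} misses at least $ws$ signals. Taking the supremum over $w$ gives the lower bound in \eqref{eq:seqrisk}.

\medskip\noindent
\emph{Upper bounds.} The bound in \eqref{eq:allrisk} follows from \eqref{eq:seqrisk} with $\kappa=\lambda$. If $\kappa=0$ or $\lambda=0$, the upper bound in \eqref{eq:seqrisk} is attained by GBS forward selection with $\alpha_n=t^{-5}$, halted after $2s$ steps.

Let $\kappa,\lambda>0$ and fix $J\ge1$. Start from the model $M$ selected by that halted procedure, and repeat the following round $J$ times. The round is a form of the iterated screening of \citet{FL2008}.
\begin{enumerate}[label=(\arabic*)]
\item Open the $\lfloor K/(2J)\rfloor$ unopened columns with the largest $|A_j^\top e_M|$.
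\item Replace $M$ by the minimizer $M'$ of $\Crit(M')+t^{3/4}|M'|$ over sets of at most $s$ opened variables.
\end{enumerate}
Reject the final $M$. For large $n$ this procedure stays within the budget $K$. Put $w_0=1$ and $w_{i+1}=m^+(\lambda w_i-\kappa)$. We show by induction that, with high probability, the model after round $i$ is admissible and satisfies $v_{S\setminus M}\le w_i+o(1)$. For $i=0$ this is \eqref{eq:start}.

Fix $\eta\in(0,\kappa)$, and write $\hat\sigma^2=\RSS(M)/N$. For a fixed $M$, the statistics $A_j^\top e_M/\hat\sigma$ with $j\notin S\cup M$ are independent standard normal. The number that exceed $t-\kappa+\eta$ in absolute value is binomial with mean at most $se^{(\kappa-\eta)t}=o(K)$. It exceeds $K/(4J)$ with probability at most $2^{-K/(4J)}$. There are at most $2^s\exp(st^{4/3})$ admissible sets, so with high probability the bound $K/(4J)$ holds for all of them. Step (1) therefore opens every column whose statistic exceeds $t-\kappa+\eta$ in absolute value.

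Let $P$ be the set of signals opened so far. By \eqref{eq:rss}, \eqref{eq:score} and the induction hypothesis, $\hat\sigma^2\le1+\rho w_i+o(1/t)$. Thus every $j\in S\setminus P$ has
\[
|A_j^\top e_M|\le t+\lambda w_i-\kappa+\eta+o(1).
\]
Put $y=\lambda w_i-\kappa+2\eta$. By \eqref{eq:score}, only $o(s)$ of these signals have $|X_j|>t+y$, and their values $X_j^2$ sum to $o(st^2)$.

In step (2), let $T=M'\cap S$. Comparing $M'$ with $T$ and using Lemma~\ref{lem:null} gives $t^{3/4}|M'\setminus S|\le Cs\log t$, so $M'$ is admissible. Comparing $M'$ with any $T'\subseteq P$ gives
\[
\Crit(T)\le\Crit(T')+st^{3/4}+Cs\log t.
\]
By Lemma~\ref{lem:landscape}(a), both $v_{S\setminus M'}$ and $|S\setminus M'|/s$ are at most $m^+(y)+\eta$. Letting $\eta\downarrow0$, both are at most $w_{i+1}+o(1)$. This completes the induction.

The final model has $o(s)$ false rejections and misses at most $(w_J+o(1))s$ signals, where $w_J<1$. Both losses are bounded for this procedure, so $\limsup\mathcal R_K\le w_J$. The sequence $w_J$ decreases to a limit $w$, and upper semicontinuity gives $w\le m^+(\lambda w-\kappa)$. Hence $w\le u_\kappa^+$.
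\end{proof}

\begin{corollary}[Critical sample size]\label{cor:critical}
Let Assumptions~\ref{ass:sparse} and~\ref{ass:alpha} hold. The maximal $\mathcal L_C$ risk of GBS forward selection equals $\mathcal R(\Theta(a,s))+o(1)$ for every $a$ satisfying Assumption~\ref{ass:signal} if and only if $\lambda\le\sqrt{2\pi}$, that is,
\[
N\ge(1+o(1))\,\frac{s\log^{3/2}(n/s)}{\sqrt\pi}.
\]
\end{corollary}

\begin{proof}
For $x<x'$ we have $\Lambda(x')-\Lambda(x)\le2\Phi\{(x'-x)/2\}-1<(x'-x)/\sqrt{2\pi}$. If $\lambda\le\sqrt{2\pi}$, the equation $u=\Lambda(\lambda u)$ therefore has one solution, and $u_\infty^-=u_0^+$. Theorems~\ref{thm:gbs} and~\ref{thm:minimax} then give sharp minimaxity. If $\lambda>\sqrt{2\pi}$, Theorem~\ref{thm:betamin}(ii) gives a class for which it fails.
\end{proof}

\section{Discussion}
\label{sec:discussion}

In the sequence model the evidence for one signal does not depend on whether another has been found. In regression each discovery helps the others, because it removes variance from the residual. When this effect is strong enough, a group of signals can be convincing as a whole although none of them stands out alone. A procedure that ranks variables individually must then open a great many null variables before it holds enough of the group. The same contrast between a global optimum and a metastable state appears as hysteresis in the mean-field random-field Ising model \citep{Sethna1993}.

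The sequential lower bound restricts access to the design, not running time. It does not cover algorithms that combine all $n$ columns, and the procedure that attains $u_\kappa^+$ for $\kappa>0$ uses exhaustive search and the value of $s$. Whether $\Phi(z_-)$ can be attained in polynomial time in case (ii) of Theorem~\ref{thm:betamin} remains open.

The results are for independent Gaussian designs and $\lambda<\infty$, and the limits at ties are not determined. Assumption~\ref{ass:alpha} is stronger than the condition used in the sequence model. Our false-positive bound needs it because each null variable is tested repeatedly against a moving residual. We have not tried to optimize the power of $t$.

\appendix
\section*{Appendix: Technical Lemmas and Proofs}

Assumptions~\ref{ass:sparse} and~\ref{ass:signal} are in force throughout, and $n$ is large. Lemma~\ref{lem:design} relates the regression to the variables $X_j$. Lemmas~\ref{lem:false} and~\ref{lem:initial} control the GBS path. Lemmas~\ref{lem:null} and~\ref{lem:landscape} describe the criterion $\Crit$, and Lemma~\ref{lem:information} connects it to arbitrary procedures.

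For the lower bounds we use the vector $\theta^\circ\in\Theta(a,s)$ with nonzero entries
\begin{equation}\label{eq:theta0}
\theta_j^\circ=t^{-1}\big\lceil t\{a_j\vee(t-\sqrt t)\}\big\rceil,\qquad j=1,\ldots,s.
\end{equation}
They take $H\le Ct^2$ distinct values. Replacing $a_j$ by $\theta_j^\circ$ does not change $\Lambda$.

Put $\eps=C_0\sqrt{s/N}$ for a large absolute constant $C_0$. Then $t\eps=C_0\sqrt\rho\to0$.

\begin{lemma}[Design and residuals]\label{lem:design}
With high probability the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every admissible $F\subseteq S^c$, the Gram matrix of $A_{S\cup F}$ has eigenvalues in $[2/3,4/3]$, and the Gram matrix $G_F$ of $\Pi_F[A_S,Z/\sqrt N]$ satisfies $\|G_F-I\|\le\eps$.
\item For every admissible $M$, with $U=S\setminus M$, we have $\RSS(S\cup M)=N(1+O(\eps))$, $\RSS(M)\ge(1-\eps)(N+\|\theta_U\|^2)$, and
\begin{gather}
\RSS(M)=\RSS(S\cup M)+(1+O(\eps))\|A_U^\top e_M\|^2,\label{eq:rss}\\
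\|A_U^\top e_M-X_U\|\le\eps\|X_U\|+o(\sqrt s).\label{eq:score}
\end{gather}
\item Locally uniformly in $x$, $s^{-1}\#\{j\in S:|X_j|\le t+x\}\le\Lambda(x)+o(1)$. If $\theta$ is a permutation of $\theta^\circ$, then this is an equality, $v_S\le C$, and all but $o(s)$ signals have $|X_j|\ge t-2\sqrt t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The singular values of an $N\times p$ matrix with independent $\mathcal N(0,1/N)$ entries, $p\le N$, lie within $(\sqrt p+x)/\sqrt N$ of one with probability at least $1-2e^{-x^2/2}$ \citep[Theorem II.13]{DS2001}. Hence $\|G_\emptyset-I\|\le\eps/2$ with high probability.

The number of admissible $F\subseteq S^c$ is at most $(ent^{2/3}/s)^{st^{-2/3}}\le\exp(st^{4/3})$. By a union bound, all the matrices $[A_{S\cup F},Z/\sqrt N]$ have Gram matrix within $\eps'=C\sqrt{st^{4/3}/N}$ of the identity. The Schur complement formula gives
\[
\|G_F-G_\emptyset\|\le2\eps'^2\le C\eps\,t^{1/3}\sqrt\rho=o(\eps),
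\]
because $\rho=O(1/t)$. This proves (a).

For (b), let $F=M\setminus S$. The least squares coefficients of $S$ in the model $S\cup F$ are
\[
\hat\theta=\theta_S+(A_S^\top\Pi_FA_S)^{-1}A_S^\top\Pi_FZ.
\]
We have $\|A_S^\top Z\|\le\sqrt N\eps=C_0\sqrt s$ and $\|A_S^\top\Pi_FZ-A_S^\top Z\|\le\sqrt N\|G_F-G_\emptyset\|=o(\sqrt s)$. Thus $\|\hat\theta-X_S\|=o(\sqrt s)$.

The matrix $W=A_U^\top\Pi_MA_U$ and the number $\RSS(S\cup F)/N$ are Schur complements in principal submatrices of $G_F$. Their eigenvalues therefore lie in $[1-\eps,1+\eps]$. The identities
\[
A_U^\top e_M=W\hat\theta_U,\qquad \RSS(M)=\RSS(S\cup F)+\hat\theta_U^\top W\hat\theta_U
\]
give \eqref{eq:rss} and \eqref{eq:score}. The lower bound on $\RSS(M)$ follows from (a), since $e_M=\Pi_F(Z+A_U\theta_U+A_{M\cap S}\beta)$ for some $\beta$.

For (c), given $Z$ the $X_j$ are independent $\mathcal N(\theta_j,\|Z\|^2/N)$, and $\|Z\|^2/N\to1$ in probability. Chebyshev's inequality gives the claims about the count for each fixed $x$. Monotonicity in $x$ and continuity of $\Lambda$ make them locally uniform. The last two claims follow from $\|X_S-\theta_S\|\le C_0\sqrt s$.
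\end{proof}

We next record bounds on Student $p$-values. The \emph{deviance} of $j$ at $M$ is
\[
\Delta_j(M)=N\log\frac{\RSS(M)}{\RSS(M\cup\{j\})}=-N\log\{1-r_j(M)^2\}.
\]
At step $k$, a deviance $\Delta$ has $p$-value $\E\{2\bar\Phi(\sqrt q\,\chi_{N-k})\}$, where $q=e^{\Delta/N}-1$. Put $\omega=t^{-2}$. For $x\ge0$,
\[
(c/t)e^{-(1+\omega)x^2/2}\le2\bar\Phi(x)\le e^{-x^2/2}.
\]
Integrating, and using $1+(1+\omega)q\le(1+q)^{1+\omega}$, we get
\begin{equation}\label{eq:pvalue}
(c/t)e^{-(1+\omega)\Delta/2}\le p\text{-value}\le e^{-(N-k)\Delta/(2N)}.
\end{equation}
Since $c_k\ge k\alpha_n/(2n)$, failure of the comparison at step $k$ with model $M$ implies
\begin{equation}\label{eq:stop}
(N-k)\,r_j(M)^2\le2\log\frac{2n}{k\alpha_n}\qquad\text{for all }j\notin M.
\end{equation}

\begin{lemma}[False-positive bound]\label{lem:false}
Under Assumption~\ref{ass:alpha}, with high probability GBS forward selection makes at most $st^{-2/3}$ false rejections.
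\end{lemma}

The proof uses two facts. A null variable has no influence on the path before it enters. It must also beat the best competitor, so it faces a high threshold whenever the residual is changing quickly.

\begin{proof}
An admissible model has fewer than $2s$ elements, and $c_k\le4\alpha_ns/n$ for $k\le2s$. By \eqref{eq:pvalue}, a variable that enters an admissible model has deviance at least
\[
\Delta_0=\frac2{1+\omega}\log\frac{cn}{4\alpha_nst}.
\]
Here $\Delta_0/t^2\to1$ and $e^{-\Delta_0/2}\le C\alpha_nst/n$.

Fix $j\notin S$. Delete column $j$ and run forward selection without stopping. Let $M_0\subset\cdots\subset M_{\bar k}$ be the admissible models on this path, and let $\Delta_k^*$ be the largest deviance at $M_k$ among the variables other than $j$. The actual path agrees with this one until $j$ enters. So if $j$ enters an admissible model, then
\begin{equation}\label{eq:enter}
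\Delta_j(M_k)\ge\Delta_0\vee\Delta_k^*\qquad\text{for some }k\le\bar k.
\end{equation}
Condition on $Z$ and on all columns except $A_j$. Suppose that the eigenvalue bounds $[2/3,4/3]$ of Lemma~\ref{lem:design}(a) hold for the sets $F$ not containing $j$. This event does not involve $A_j$.

\emph{Covering the path.} For $k<l\le\bar k$, the eigenvalue bounds give
\[
\RSS(M_k)-\RSS(M_l)\le\tfrac32\|A_{M_l\setminus M_k}^\top e_{M_k}\|^2\le2(l-k)\frac{\Delta_k^*}{N}\RSS(M_k).
\]
Let $\Delta=2^i\Delta_0$ with $i\ge0$. If $\Delta_k^*\le2\Delta$, then $\RSS$ falls by at most a factor of two during the next $\lfloor N/(8\Delta)\rfloor$ steps. The indices with $\Delta_k^*\le2\Delta$ are therefore covered by at most $1+16s\Delta/N\le C2^i$ such stretches. Subdividing, they are covered by $C2^it^2$ blocks on each of which $\RSS$ varies by a factor of at most $1+\omega$.

\emph{One block.} The residuals are nested projections of $Y$, so $e_{M_k}^\top e_{M_l}=\RSS(M_l)$ for $k\le l$. Thus $\sqrt NA_j^\top e_{M_k}$ is distributed as a Brownian motion observed at the times $\RSS(M_k)$. Choose a subspace of dimension $N-2s$ orthogonal to $Y$ and to the columns in $M_{\bar k}$. Let $\chi^2$ be the squared norm of the projection of $\sqrt NA_j$ onto it. Then $\chi^2\sim\chi^2_{N-2s}$ is independent of the Brownian motion, and
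\[
\Delta_j(M_k)\ge\Delta\quad\Longrightarrow\quad N(A_j^\top e_{M_k})^2\ge q\chi^2\RSS(M_k),\qquad q=e^{\Delta/N}-1.
\]
By the reflection principle, the probability that this happens somewhere in a given block is at most
\[
2\,\E\exp\Big\{-\frac{q\chi^2}{2(1+\omega)}\Big\}
=2\Big(1+\frac q{1+\omega}\Big)^{-(N-2s)/2}\le2e^{-(1-C\omega)\Delta/2}.
\]
The last step uses $1+q/(1+\omega)\ge(1+q)^{1/(1+\omega)}$ and $s/N=\rho\omega$.

\emph{Conclusion.} In \eqref{eq:enter}, $\Delta_0\vee\Delta_k^*$ lies in $[2^i\Delta_0,2^{i+1}\Delta_0)$ for some $i\ge0$. Hence \eqref{eq:enter} has conditional probability at most
\[
\sum_{i\ge0}C2^it^2\exp\{-(1-C\omega)2^{i-1}\Delta_0\}\le Ct^2e^{-\Delta_0/2}\le C\alpha_nt^3s/n.
\]
On the event of Lemma~\ref{lem:design}, the expected number of null variables that enter an admissible model is thus at most $C\alpha_nt^3s$. If the lemma's conclusion fails, this number exceeds $st^{-2/3}$. By Markov's inequality, that has probability at most $C\alpha_nt^{11/3}+o(1)\to0$.
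\end{proof}

\begin{lemma}[Initial crossing]\label{lem:initial}
Under Assumption~\ref{ass:alpha}, with high probability GBS forward selection does not stop at any step $k\le st^{-4}$.
\end{lemma}

\begin{proof}
We work on the event of Lemma~\ref{lem:design} together with $\max_{j\in S}\|A_j\|\le1+2\sqrt{(\log s)/N}$, which fails with probability at most $1/s$. Fix $k\le st^{-4}$ and a deterministic set $M$ of size $k-1$. Put $U=S\setminus M$ and $\tau^2=1+\|\theta_U\|^2/N$. Define $\beta>0$ by $(t+\beta)^2=2\log\{2n/(k\alpha_n)\}$, so that
\begin{equation}\label{eq:beta}
t\beta+\beta^2/2=\log(s/k)+\log(2/\alpha_n).
\end{equation}
Since $t+\beta\le2t+\sqrt{2\log(s/k)}$ and $N\ge cst^3$, we have $(t+\beta)\{k/N+\sqrt{(\log s)/N}\}\to0$. By \eqref{eq:stop}, stopping at $M$ therefore implies
\[
W_j:=\operatorname{sign}(\theta_j)\frac{\sqrt NA_j^\top e_M}{\|e_M\|}\le z:=t+\beta+1\qquad\text{for all }j\in U.
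\]

Let $w_j=|\theta_j|/(\sqrt N\tau)$. Given $A_M$ and $e_M=\Pi_M(Z+A_U\theta_U)$, the vector $(W_j)_{j\in U}$ is Gaussian with mean $w\|e_M\|/\tau$ and covariance $I-ww^\top$. When $\|e_M\|^2\ge(1-\eps)N\tau^2$, as in Lemma~\ref{lem:design}(b), the means are at least $\mu_j=(1-\eps)|\theta_j|/\tau$. Add $w\zeta$ to the vector, where $\zeta$ is an independent standard normal variable. The coordinates become independent with unit variance, and none of them increases when $\zeta\le0$. So the probability of stopping at $M$ on our event is at most
\begin{equation}\label{eq:product}
2\prod_{j\in U}\Phi(z-\mu_j).
\end{equation}

We claim that $\sum_{j\in U:\,\mu_j\ge t-C}\mu_j^2\ge cst$. If $\|\theta_U\|^2\ge|U|t^2\tau^2$, then $\sum_U\mu_j^2\ge|U|(t-1)^2$. The terms with $\mu_j<t-2$ contribute at most $|U|(t-2)^2$, and the claim follows. Otherwise $1-\tau^{-2}<\rho$, so $1/\tau\ge1-\rho=1-O(1/t)$. At least $cs$ members of $U$ have $|\theta_j|\ge t-C$, and the claim follows again with a larger $C$.

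For $\mu\ge t-C$ we have $-\log\Phi(z-\mu)\ge\bar\Phi(\beta+1+C)$, and for $\mu\ge2z$ we also have $-\log\Phi(z-\mu)\ge\mu^2/8$. Thus $-\log\Phi(z-\mu)\ge\mu^2\bar\Phi(\beta+1+C)/(4z^2)$ for all $\mu\ge t-C$. Hence \eqref{eq:product} is at most $2\exp(-Q_kkz^2)$, where
\[
Q_k=\frac{cst\,\bar\Phi(\beta+1+C)}{kz^4},\qquad
\log Q_k\ge\log(s/k)-3\log t-\beta^2/2-C(1+\beta).
\]
If $\beta\le1$, the last expression is at least $\log t-C$. If $\beta>1$, it is at least $t/2$, by \eqref{eq:beta} and Assumption~\ref{ass:alpha}. So $Q_k\to\infty$ uniformly in $k$. There are at most $(en/k)^k\le e^{kz^2}$ sets $M$ of size $k-1$. Summing over $M$ and $k$ gives a probability of at most $2\sum_{k\ge1}e^{-kt^2}\to0$.
\end{proof}

We now turn to the criterion $\Crit$. Null variables cannot lower it appreciably.

\begin{lemma}[Null variables and the criterion]\label{lem:null}
With high probability, $\Crit(M)\ge\Crit(M\cap S)-12s\log t$ for every $M$ with $|M|\le s$.
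\end{lemma}

\begin{proof}
Fix $M$, and add its $f$ null variables to $M\cap S$ in a fixed order. Given $Y$ and the earlier columns, each Student $p$-value is uniform. By \eqref{eq:pvalue}, each deviance is conditionally dominated by an exponential variable with rate $(N-s)/(2N)$. Its conditional moment generating function at $1/2-\omega\le(1-\omega)(N-s)/(2N)$ is therefore at most $t^2$. By Markov's inequality, the sum of the $f$ deviances exceeds $t^2f+12s\log t$ with probability at most $(s/n)^f(et^2)^st^{-3s}$. Since $\sum_f\binom nf(s/n)^f\le e^s$, the sum over $M$ is at most $(2e^2/t)^s\to0$.
\end{proof}

On subsets of $S$ the criterion has a simple form. For $v\ge0$ and $U\subseteq S$, put $\tau_v^2=1+\rho v$ and
\[
E(U,v)=N(\log\tau_v^2+\tau_v^{-2}-1)+\sum_{j\in U}\Big(\frac{X_j^2}{\tau_v^2}-t^2\Big).
\]
Since $\|X_U\|^2=N\rho v_U$, the minimum over $v$ is attained at $v_U$ and equals
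\[
E(U):=N\log(1+\rho v_U)-t^2|U|.
\]
On the event of Lemma~\ref{lem:design}, \eqref{eq:rss} and \eqref{eq:score} give
\begin{equation}\label{eq:CE}
\Crit(S\setminus U)-\Crit(S)=E(U)+o(st),
\end{equation}
uniformly over sets with $v_U$ bounded. For bounded $v$ we also have $t\tau_v=t+\lambda v+o(1)$.

Let $T=S\setminus U$ with $v_U$ bounded, fix $y\in\mathbb R$, and let $D\subseteq T$ consist of signals with $|X_j|\le t+y$. Then $E(U\cup D)\le E(U\cup D,v_U)$ and \eqref{eq:CE} yield
\begin{equation}\label{eq:remove}
\Crit(T\setminus D)\le\Crit(T)-2t|D|(\lambda v_U-y)+o(st).
\end{equation}

\begin{lemma}[Near-minimizers of the criterion]\label{lem:landscape}
Let $\lambda>0$, $y\in\mathbb R$ and $\eta>0$. There is $\delta>0$ such that the following hold with high probability, for all $T\subseteq P\subseteq S$ with
\[
\Crit(T)\le\min_{T'\subseteq P}\Crit(T')+\delta st,
\]
where $U=S\setminus T$.
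\begin{enumerate}[label=(\alph*)]
\item If $\sum_{j\in S\setminus P}X_j^2\mathbf 1\{|X_j|>t+y\}\le\delta st^2$, then $v_U$ and $|U|/s$ are at most $m^+(y)+\eta$.
\item Let $\theta$ be a permutation of $\theta^\circ$. If $y\le0$, or if $\#\{j\in P:|X_j|\le t+y\}\le\delta s$, then $v_U$ and $|U|/s$ are at least $m^-(y)-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{lem:design}, with $\delta\le1$. In both cases $v_{S\setminus P}\le C$. Comparing $T$ with $P$ gives $N\log\{\RSS(T)/\RSS(S)\}\le Cst^2$. By \eqref{eq:rss} and \eqref{eq:score}, $v_U\le\bar v$ for a constant $\bar v\ge2$ that does not depend on $\delta$.

For $v\in[0,\bar v]$, the minimizer of $E(\,\cdot\,,v)$ over sets containing $S\setminus P$ is
\[
U(v)=(S\setminus P)\cup\{j\in S:|X_j|\le t\tau_v\}.
\]
Put $\Gamma(v)=E(U(v),v)$. By \eqref{eq:CE} and the hypothesis on $T$,
\begin{equation}\label{eq:sandwich}
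\Gamma(v_U)\le E(U,v_U)=E(U)\le E(U(v))+2\delta st\le\Gamma(v)+2\delta st,\qquad v\in[0,\bar v].
\end{equation}
The function $\Gamma$ is continuous and piecewise smooth. Since $N\rho^2=2\lambda_nst$,
\begin{equation}\label{eq:derivative}
-\frac{\Gamma'(v)}{2\lambda st}=\frac{\lambda_n}{\lambda\tau_v^4}\,(v_{U(v)}-v)=v_{U(v)}-v+o(1).
\end{equation}

\emph{The energy.} In case (a), Lemma~\ref{lem:design}(c) gives $v_{U(v)}\le\Lambda(\lambda v\vee y)+\delta+o(1)$. So \eqref{eq:derivative} is at most $\Psi_y'(v)+\delta+o(1)$. If $v_U>m^+(y)$, integrating from $m^+(y)$ to $v_U$ and using \eqref{eq:sandwich} gives
\begin{equation}\label{eq:nearmax}
\Psi_y(v_U)\ge\max\Psi_y-C\delta.
\end{equation}
In case (b), Lemma~\ref{lem:design}(c) gives $v_{U(v)}\ge\Lambda(\lambda v\vee y)-\delta-o(1)$. If $v_U<m^-(y)$, integrating from $v_U$ to $m^-(y)$ gives \eqref{eq:nearmax} again. Fix $\eta'\in(0,\eta)$. By compactness, for small enough $\delta$ we obtain $v_U\le m^+(y)+\eta'$ in case (a) and $v_U\ge m^-(y)-\eta'$ in case (b).

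\emph{The count.} Take $v=v_U$ in \eqref{eq:sandwich}. It shows that the quantities $|X_j^2/\tau_v^2-t^2|$, summed over the symmetric difference of $U$ and $U(v)$, total at most $2\delta st$. A signal with $\big||X_j|-t\tau_v\big|\ge\sqrt\delta$ contributes at least $\sqrt\delta\,t/2$. So the symmetric difference contains at most $4\sqrt\delta\,s$ such signals. By Lemma~\ref{lem:design}(c) and the Lipschitz continuity of $\Lambda$,
\[
|U|/s\le\Lambda(\lambda v_U\vee y)+C\sqrt\delta\ \text{ in case (a)},\qquad
|U|/s\ge\Lambda(\lambda v_U\vee y)-C\sqrt\delta\ \text{ in case (b)}.
\]
Insert the bounds on $v_U$ and use \eqref{eq:fixed}. Taking $\eta'$ and then $\delta$ small completes the proof.
\end{proof}

The last lemma states that any set of signals which a procedure places on a list can be extended to a near-minimizer of $\Crit$. The permitted excess grows only with the logarithm of the length of the list.

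\begin{lemma}[Information along a sequential path]\label{lem:information}
Let $\theta$ be a uniformly random permutation of $\theta^\circ$, and consider a sequential procedure whose budget satisfies \eqref{eq:budget}. Let $K'\ge s$ be deterministic. For each $k\le K$, let $L_k\subseteq O_k$ be determined by $h_k$, with $|L_k|\le K'$. Then, with high probability, for all $k\le K$ and all $D\subseteq S\cap L_k$,
\begin{equation}\label{eq:information}
\min_{D\subseteq T\subseteq S\cap O_k}\Crit(T)\le\min_{T\subseteq S\cap O_k}\Crit(T)+2|D|\log(K'/s)+o(st).
\end{equation}
The same holds for a single list determined by the full data $(Y,A)$, with $\{1,\ldots,n\}$ in place of $O_k$.
\end{lemma}

\begin{proof}
\emph{Step 1: partial configurations.} Let $\mathcal V$ be the set of vectors obtained from a permutation of $\theta^\circ$ by setting some entries to zero. For $\vartheta\in\mathcal V$, let $|\vartheta|$ be the size of its support. In this proof, $\theta_T$ denotes $\theta$ with the entries outside $T$ set to zero. For $m\ge s$ and any set $L$ with $|L|\le m$,
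\begin{equation}\label{eq:count}
\sum_{\vartheta\in\mathcal V:\ \supp\vartheta\subseteq L}(s/m)^{|\vartheta|}\le H^s(1+s/m)^{|L|}\le(eH)^s.
\end{equation}
Write $\phi_{\sigma^2}$ for the density of $\mathcal N(0,\sigma^2I_N)$, and define
\[
\sigma^2(\vartheta)=1+\frac{\|\theta^\circ\|^2-\|\vartheta\|^2}{N},\qquad
\ell(\vartheta)=(s/n)^{|\vartheta|}\,\phi_{\sigma^2(\vartheta)}(Y-A\vartheta).
\]
Let $d_N=N\log\{N/(2\pi e)\}$. Maximizing the Gaussian likelihood over the coefficients and the variance gives
\begin{equation}\label{eq:profileupper}
2\log\ell(\vartheta)\le d_N-\Crit(\supp\vartheta).
\end{equation}

For $T\subseteq S$, let $U=S\setminus T$ and $r=Y-A\theta_T=Z+A\theta_U$. By Lemma~\ref{lem:design}(a), the ratio $q=\|r\|^2/\{N\sigma^2(\theta_T)\}$ is $1+O(\eps)$, and $\|A_T^\top r\|\le2\eps\|r\|$. The second bound gives $\RSS(T)=\|r\|^2(1-O(\eps^2))$. Since $N\eps^2=O(s)$,
\begin{equation}\label{eq:profilelower}
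2\log\ell(\theta_T)=d_N-t^2|T|-N\log\|r\|^2-N(q-1-\log q)\ge d_N-\Crit(T)-Cs.
\end{equation}

\emph{Step 2: the law of the history.} The law of $(Y,A)$ has a density with respect to $dy\otimes\gamma^n$, so tied scores have probability zero. For a history $h=(y,j_1,x_1,\ldots,j_k,x_k)$, let
\[
B(h)=\{x\in\mathbb R^N:f_i(x;h_{i-1})<f_i(x_i;h_{i-1})\text{ for all }i\le k\}.
\]
Call $h$ feasible if the $j_i$ are distinct and $x_i\in B(h_{i-1})$ for every $i$. The procedure produces a feasible $h$ exactly when $Y=y$, $A_{j_i}=x_i$ for $i\le k$, and all other columns lie in $B(h)$.

We first check that $\gamma(B(h_K))\ge1/2$ with high probability. Given $\theta$, $Y$, $A_S$ and $h_{k-1}$, the unopened null columns are independent with law $\gamma(\,\cdot\mid B(h_{k-1}))$. There are at least $n-s-K$ of them, and the next column opened scores at least as high as each. So $\gamma(B(h_k))/\gamma(B(h_{k-1}))$ is at least the maximum of $n-s-K$ independent uniform variables. Therefore
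\[
\E\{-\log\gamma(B(h_K))\}\le K/(n-s-K)\to0.
\]
The sets $B(h_k)$ decrease, so on the same event $\gamma(B(h_k))\ge1/2$ for all $k\le K$.

Fix $k$, and write $O=O_k$ and $L=L_k$. On feasible histories define the measure
\[
\nu(dh)=\gamma(B(h))^{n-k}\,dy\prod_{i\le k}\gamma(dx_i),
\]
with counting measure on the indices. Given $\theta$, the density of $h_k$ with respect to $\nu$ is the average of $\phi_1(y-A\theta)$ over unopened signal columns drawn from $\gamma(\,\cdot\mid B(h))$. Dropping the conditioning bounds it by $\gamma(B(h))^{-s}\phi_{\sigma^2(\theta_O)}(y-A\theta_O)$. A fixed set of $d$ indices lies in $S$ with prior probability at most $(s/n)^d$. So the joint density $p(h,\vartheta)$ of $(h_k,\theta_O)$ satisfies
\begin{equation}\label{eq:joint}
p(h,\vartheta)\le2^s\ell(\vartheta)\qquad\text{when }\gamma(B(h))\ge1/2.
\end{equation}

Next, fix $\vartheta\in\mathcal V$ and run the same procedure under the model $Y=A\vartheta+\sigma(\vartheta)Z$. On histories with $\supp\vartheta\subseteq O$, the density of $h_k$ with respect to $\nu$ is exactly $\phi_{\sigma^2(\vartheta)}(y-A\vartheta)$. It integrates to at most one. By \eqref{eq:count},
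\begin{equation}\label{eq:mass}
\int\mathcal Z(h)\,\nu(dh)\le(eH)^s,\qquad\text{where }\mathcal Z(h)=\sum_{\vartheta\in\mathcal V:\ \supp\vartheta\subseteq O}\ell(\vartheta).
\end{equation}
For the full data, \eqref{eq:joint} and \eqref{eq:mass} hold directly, with $O=\{1,\ldots,n\}$, $\nu=dy\otimes\gamma^n$, and no condition involving $B(h)$.

\emph{Step 3: three first-moment bounds.} Let $x_n=s\sqrt t+t\sqrt s$. Then $x_n=o(st)$ and $s\log(eH)+\log K=o(x_n)$. Let $p(h)$ be the marginal density of $h_k$. For $\vartheta\in\mathcal V$, let $\pi(\vartheta\mid h)$ be the posterior probability that $\theta$ agrees with $\vartheta$ on $\supp\vartheta$. Each of the following statements fails with probability at most $(eH)^{2s}e^{-x_n}$.
\begin{enumerate}[label=(\roman*)]
\item $\mathcal Z(h_k)\le e^{x_n}p(h_k)$. This follows from \eqref{eq:mass} and Markov's inequality.
\item $\pi(\theta_D\mid h_k)\ge e^{-x_n}(s/K')^{|D|}$ for all $D\subseteq S\cap L$. To see this, condition on $h_k$, sum $\pi(\vartheta\mid h_k)$ over the vectors $\vartheta$ supported in $L$ that violate the bound, and use \eqref{eq:count}.
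\item For every $\vartheta\in\mathcal V$ supported in $S$, the sum of $\ell(\vartheta')$ over the $\vartheta'\in\mathcal V$ that agree with $\vartheta$ on $S$ is at most $e^{x_n}\ell(\vartheta)$. Indeed, given $(\theta,Y,A_S)$ the null columns are independent with law $\gamma$. Gaussian convolution shows that $\ell(\vartheta')$ has conditional mean $(s/n)^{|\vartheta'|-|\vartheta|}\ell(\vartheta)$. Now use \eqref{eq:count}, Markov's inequality, and a union bound over at most $(eH)^s$ vectors $\vartheta$.
\end{enumerate}
By the choice of $x_n$, all three statements hold for every $k\le K$ with high probability.

\emph{Step 4: conclusion.} Let $D\subseteq S\cap L$. The probability $\pi(\theta_D\mid h_k)$ is the sum of $p(h_k,\vartheta')/p(h_k)$ over the $\vartheta'$ supported in $O$ that agree with $\theta$ on $D$. Group these vectors by their restrictions to $S$. Then \eqref{eq:joint} and (i)--(iii) give
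\[
e^{-x_n}(s/K')^{|D|}\le\pi(\theta_D\mid h_k)\le(2eH)^se^{2x_n}\,
\frac{\max\{\ell(\vartheta):\vartheta\in\mathcal V,\ D\subseteq\supp\vartheta\subseteq S\cap O\}}{\max\{\ell(\theta_T):T\subseteq S\cap O\}}.
\]
Take logarithms, and apply \eqref{eq:profileupper} to the numerator and \eqref{eq:profilelower} to the denominator. This gives \eqref{eq:information}.
\end{proof}

\end{document}
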